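# Forgetful Double Oracle: Time and Memory in Zero-Sum Games with Best-Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle methods solve large zero-sum games by collecting best responses, and their guarantees rely on keeping all of them. This paper studies how much time is lost by forgetting them. With exact best responses, very little is lost. Our method, *Forgetful Double Oracle (FDO)*, finds an $\epsilon$-Nash equilibrium of any $n\times m$ game with payoffs in $[0,1]$, with probability $0.99$, in $O(k/\epsilon)$ oracle calls, where $k$ is the number of distinct responses it receives. It stores only $O(\epsilon^{-2}\log^4(nm/\epsilon))$ pure strategies at a time. Each player alone, observing an adaptive opponent's actions, reaches average regret $\epsilon$ in $O(k\epsilon^{-2}\log(k/\epsilon))$ rounds. Up to the logarithm, this is the rate of Online Double Oracle, which stores all $k$ responses.

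When strategies can also be accessed by index, a variant solves $n\times n$ games in time $\sqrt n\,\mathrm{poly}(\log n/\epsilon)$ and space $\mathrm{poly}(\log n/\epsilon)$. For fixed $\epsilon$, this matches the optimal running time of Hazan and Koren up to logarithmic factors, with exponentially less space.

Now suppose the oracle guarantees only a fixed fraction $\alpha<1$ of the best improvement, and is the only source of new strategies. For fixed $c\in(0,1)$ and small fixed $\epsilon$, the worst-case number of calls with $n^{1-c}$ stored strategies is then $n^{\Theta(\log(1/\epsilon))}$, although $2n$ calls suffice with unlimited memory.

## 1 Introduction

Many zero-sum games are too large to write down, yet come with a procedure for computing best responses. The Double Oracle (DO) algorithm [1] and Policy Space Response Oracles (PSRO) [2] are designed for such games. They keep a population of pure strategies, solve the sub-game that it spans, and add best responses to the solution. The Online Double Oracle (ODO) of Dinh et al. [3] replaces the sub-game solver by a no-regret learner. Its regret is $O(\sqrt{Tk\log k})$, where $k$ is the number of distinct best responses collected. Dinh et al. pose bounding $k$ as an open problem for this family of methods.

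The number $k$ counts both the strategies that are *generated* and those that are *stored*. The first count can be as large as the game, even when the equilibrium is pure. In the bigger-number game of Zhang and Sandholm [4], a best response exceeds the largest number played by at most one, so a method that starts at the bottom must generate every number. This leaves the second count, which matters when each strategy is a large policy. Must a solver keep what it has found?

There are two reasons to expect that it must. **Firstly**, DO makes progress because a profitable response to the equilibrium of everything seen so far has to be new. Once strategies are dropped, the oracle may return them over and over. **Secondly**, an adaptive opponent can watch which strategies a learner has dropped, and then make exactly those the good ones.

**Table 1:** Solvers with exact best-response oracles, at constant failure probability. Each method has its own $k\le n+m$. Methods marked $*$ access the strategies of an $n\times n$ game by index.

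| Method | Regret guarantee | Work for an $\epsilon$-equilibrium | Strategies stored |
|---|---|---|---|
| DO [1] | | $O(k)$ calls | $k$ |
| ODO [3] | ✓ | $\tilde O(k/\epsilon^2)$ calls | $k$ |
| **FDO** | ✓ | $O(k/\epsilon)$ calls | $O(\epsilon^{-2}\log^4(nm/\epsilon))$ |
| Hazan–Koren$^*$ [5] | ✓ | $\tilde O(\sqrt n/\epsilon^2)$ time | $\Omega(\sqrt n)$ |
| **Indexed FDO**$^*$ | ✓ | $\sqrt n\,\mathrm{poly}(\log n/\epsilon)$ time | $\mathrm{poly}(\log n/\epsilon)$ |

In this paper, we show that both obstacles can be overcome when best responses are exact. Our learner admits a response only if it sets a new record for regret. It then forgets at random, so that a record of age $d$ survives with probability proportional to $1/d$. We prove that the opponent cannot set many further records with forgotten strategies. This gives the bounds in Table 1 (Theorems 1–3).

We also show that the accuracy of the oracle is essential. An oracle that attains 99.9% of the best improvement still lets DO finish within $n+m$ calls. With a small population, it makes the optimal number of calls $n^{\Theta(\log(1/\epsilon))}$ (Theorems 4 and 5).

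## 2 Related Work

Our results connect double oracle methods with memory-bounded online learning.

Later variants of ODO change the frequency of best responses [6] or avoid its restarts [7]. In particular, Virtual Double Oracle [7] responds to the opponent's global average, as we do. Assos et al. [8] bound the iterations of DO variants by combinatorial dimensions. In all of these analyses the population only grows. Bounded archives were proposed for coevolution by Ficici and Pollack [9].

The closest work is that of Hazan and Koren [5]. They show that $\tilde\Theta(\sqrt n)$ time is necessary and sufficient to solve an $n\times n$ game to constant accuracy with best-response oracles. They combine a random set of strategies with a learner whose regret depends on the number of distinct leaders, a quantity also studied in [10]. Both components store about $\sqrt n$ strategies. Theorem 3 follows their two-part plan and removes this storage, at the price of a larger power of $1/\epsilon$.

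Memory bounds for prediction with expert advice were studied in [11, 12, 13]. Peng and Rubinstein [13] show that polylogarithmic memory suffices against an oblivious adversary, while about $\sqrt n$ is necessary against an adaptive one. Their adversary may use arbitrary loss vectors. Ours chooses columns of a game, and our memory depends polylogarithmically on the number of columns.

We borrow several tools:

- specialist weights [14], and thinning a pool of experts by age [15];
- random compaction of a stream [16], and martingale analysis of sampling against an adaptive adversary [17];
- sparse approximation of mixed strategies [18];
- averaging over a tree of time scales [19, 20];
- the interval argument for pebbling trade-offs [21].

Harmonic weighting of the past has also been used for calibration [22]. The main new steps are the bound on repeated records (Lemma 4), the recursion behind Theorem 4, and the game in Theorem 5.

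## 3 Notations & Preliminaries

A game is a matrix $A\in[0,1]^{n\times m}$ of losses for the row player, with $n,m\ge2$. We write $a$ for a row and $c$ for a column. We extend $A(a,c)$ bilinearly to nonnegative combinations $\pi$ of rows and $y$ of columns.

**$\epsilon$-Nash Equilibrium.** A pair of mixed strategies is an $\epsilon$-NE if
$$\mathrm{Gap}(\pi,y):=\max_c A(\pi,c)-\min_a A(a,y)\le\epsilon .$$

### 3.1 Double Oracle Methods

The **population** of an algorithm is the collection of pure strategies, of either player, that it currently stores. The algorithm starts with one row and one column. It may evaluate $A$ on stored strategies, discard stored strategies, and ask an oracle for a best response to a mixture of stored strategies. Ties are broken arbitrarily. Its output must be supported on the population.

Except in Section 4.3, a new strategy can come only from the oracle or from the opponent's play. This models PSRO, where a discarded policy has to be trained again.

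### 3.2 Online Learning

In round $t$ the learner announces a mixed strategy $\pi_t$, and then observes a column $c_t$ chosen by an adversary. The adversary is **adaptive**: it sees $\pi_t$, the learner's memory and all coins tossed so far. The regret against row $a$ is
$$R_t(a)=\sum_{u\le t}\big(A(\pi_u,c_u)-A(a,c_u)\big).$$
Observing a column is the feedback model of [5]. In [3] the learner instead observes and averages loss vectors of length $n$.

We use Hoeffding's lemma and the Hoeffding and Azuma inequalities. We also use the standard bound for Multiplicative Weights Update (MWU): with rate $\eta$, $M$ experts and losses in $[0,1]$, the regret after $t$ rounds is at most $\eta t/8+\ln(M)/\eta$ [23, Theorem 2.2].

## 4 Forgetful Double Oracle

We begin with the learner for one player, Forgetful Single Oracle (FSO), and obtain FDO by self-play. We then consider indexed strategies and approximate best responses.

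### 4.1 Forgetful Single Oracle Algorithm

Given a horizon $T\ge2$, a rate $\eta\in(0,1]$ and $\delta\in(0,1)$, let $L=\ln(8nmT/\delta)$, $J=\lceil\log_2T\rceil$, and
$$\rho=\Big\lceil\frac{4\ln(T+1)}{\eta}\Big\rceil,\quad s=\Big\lceil\frac{J^2L}{\eta^2}\Big\rceil,\quad r=\Big\lceil\frac{288L}{\eta^2}\Big\rceil,\quad \lambda=\lceil48JrL\rceil .$$

FSO summarises the opponent's history by a **sketch** with buffers $0,\dots,J$. A column in buffer $j$ has weight $2^j$, and new columns enter buffer $0$. Whenever a buffer holds $2s$ columns, it is *compacted*. Its columns are paired, a fair coin sends one column of each pair to the next buffer, and the other is discarded.

Let $y_t$ be the weighted sum of the columns in the sketch after round $t$. Its total weight is $t$. The learner can compute the estimated regret
$$\hat R_t(a)=\sum_{u\le t}A(\pi_u,c_u)-A(a,y_t).$$

**Algorithm 1: Forgetful Single Oracle**

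1. **Input:** $T,\eta,\delta$ and a starting row $a_0$.
2. Start with the pool $\{0\}$, and set $w_0=1$, $N=0$, $h_0=0$.
3. **For** $t=1,\dots,T$:
   1. Play the mixture $\pi_t$ of the pool's rows $a_i$, with probabilities proportional to $w_i$. Observe $c_t$.
   2. Multiply each $w_i$ by $\exp\big(\eta(A(\pi_t,c_t)-A(a_i,c_t))-\eta^2\big)$.
   3. Insert $c_t$ into the sketch.
   4. **If** $\rho$ divides $t$, obtain a best response $a$ to $y_t/t$. **If** moreover $\hat R_t(a)\ge h_N+\rho$:
      - *Admit.* Increase $N$ by one, set $(a_N,t_N,h_N,w_N)=(a,t,\hat R_t(a),1)$, and add $N$ to the pool.
      - *Forget.* Independently remove each member $i\ge1$ of age $d=N-i>\lambda$ with probability $1/d$.

We call $1,\dots,N$ the **records**. Age is measured in records, not in rounds. A record survives to age $d\ge1$ with probability $\min(1,\lambda/d)$.

**Theorem 1 (Regret Bound of FSO).** *Suppose the oracle is exact, and let $k$ be the number of distinct rows that it returns. FSO makes at most $T/\rho$ oracle calls. Against any adaptive adversary, with probability at least $1-\delta$, its population is always $O(L^4/\eta^2)$ and*
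$$\max_aR_T(a)\le50\,\eta T+6\rho\,(k+1).$$

(Appendix A contains the full proof.)

*Proof (sketch).* Each record accounts for $O(\rho)$ regret, so it suffices to limit the records whose row appears again later. If the row of record $i$ returns $d$ records later, the regret against it has grown by about $\rho d$. Unless many rounds have passed, this is impossible for a member of the pool.

Among records of similar age, those that return are therefore separated from the survivors by a wide margin. Because of the margin, the separating test can be described by a few sampled rounds. There are few such tests, so the random survivors hit every test that contains many records. Hence few records return. ∎

**Remark 1 (Rate and memory).** With $\eta=\epsilon/100$, the average regret is at most $\epsilon$ once $T\ge Ck\epsilon^{-2}\log(2k/\epsilon)$, for an absolute constant $C$. The population cannot be reduced by more than logarithmic factors. For $\epsilon$ not too small relative to $n$, some games have no $\epsilon$-NE of support $o(\epsilon^{-2}\log n)$ [24].

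**Remark 2 (Small oracle errors).** The proof also allows an additive error of $\rho/T$ in each best response.

### 4.2 Forgetful Double Oracle

**Algorithm 2: Forgetful Double Oracle**

1. **Input:** $\epsilon,\delta\in(0,1/2]$.
2. **For** $T=2,4,8,\dots$:
   1. Both players run FSO afresh, with horizon $T$, rate $\epsilon/204$ and confidence parameter $\delta/(3T)$. The column player uses losses $1-A$. In each round, each player draws a pure strategy from its mixture and shows it to the other.
   2. Let $x_T,y_T$ be the final sketches of the drawn rows and columns. Compute $\mathrm{Gap}(x_T/T,y_T/T)$ with two oracle calls. **If** it is at most $\epsilon$, output this pair and stop.

**Theorem 2.** *Suppose both oracles are exact, and let $k\le n+m$ be the number of distinct pure strategies that they return. With probability at least $1-\delta$, FDO outputs an $\epsilon$-NE after*
$$O\Big(\frac{k+\log(1/\delta)}{\epsilon}\Big)\ \text{oracle calls, with population}\ O\Big(\frac1{\epsilon^2}\log^4\frac{nm}{\epsilon\delta}\Big).$$

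(Appendix B.1 contains the full proof.)

FDO does not need to know $k$. For constant $\delta$, it receives each response only $O(1/\epsilon)$ times on average, however many responses it has discarded.

### 4.3 Considering Games with Indexed Strategies

In the model of Hazan and Koren [5], strategies are the integers $1,\dots,n$, and any of them may be used at any time. Payoff queries and exact best-response queries take unit time. We also count arithmetic, exponentials and random draws as unit operations, and measure space in stored numbers.

**Theorem 3.** *In this model, let $\epsilon,\delta\in(0,1/2]$ and $\Lambda=\ln(n/(\epsilon\delta))$. There is an algorithm that finds an $\epsilon$-NE of any $n\times n$ game, with probability at least $1-\delta$, in time $\sqrt n\,\mathrm{poly}(\Lambda/\epsilon)$ and space $\mathrm{poly}(\Lambda/\epsilon)$. With the same resources and probability, either player alone reaches average regret $\epsilon$ against an adaptive adversary, over a horizon that depends only on $n,\epsilon,\delta$.*

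(Appendix B.2 contains the full proof.)

For a small constant $\epsilon$, time $\tilde\Omega(\sqrt n)$ is necessary even with unlimited space [5]. So at constant accuracy, time and space can be optimal simultaneously, up to logarithmic factors.

### 4.4 Considering Approximate Best Responses

We return to the model of Section 3.1. For $\alpha\in(0,1]$, an **$\alpha$-oracle** is a function that maps each query $(\pi,y)$ to a row $a$ and a column $c$ with
$$A(\pi,c)-A(a,y)\ge\alpha\,\mathrm{Gap}(\pi,y).$$
DO finds an exact equilibrium within $n+m$ calls to any $\alpha$-oracle. Indeed, at the sub-game equilibrium the left side is nonpositive for stored strategies, so every call before the last yields a new one. With a small population, the following two results determine the order of the exponent.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1/2]$. With any $\alpha$-oracle, an $\epsilon$-NE can be found with probability at least $1-\delta$, using $(nm)^{O(\log(1/\epsilon)/\alpha)}$ calls and population $\mathrm{poly}\big(\log(nm/\delta)/(\alpha\epsilon)\big)$.*

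**Theorem 5.** *Let $\gamma\in(0,1/2)$, and let $d,b\ge2$ and $P\ge1$ be integers. There exist a game with a pure equilibrium and at most $1152\,db^2P$ strategies per player, a starting pair, and a $(1-2\gamma)$-oracle with the following property. Every execution whose population is at most $P$ at each call makes at least $b^{d-1}$ calls before it holds a pair with gap below $\gamma^{2d-1}/2$.*

(Appendix C contains the full proofs.)

Theorem 5 applies to randomised algorithms. It even applies to algorithms that know the matrix and have unlimited memory for everything except strategies.

**Corollary 6.** *Fix $\alpha,c\in(0,1)$. For every small enough $\epsilon$, and all $n$ large enough given $\epsilon$, consider games with at most $n$ strategies per player. With population $n^{1-c}$, the optimal worst-case number of $\alpha$-oracle calls for finding an $\epsilon$-NE with probability $2/3$ is $n^{\Theta(\log(1/\epsilon))}$. The implied constants depend only on $\alpha$ and $c$.*

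*Proof.* Theorem 4 gives the upper bound. In Theorem 5, take $\gamma=(1-\alpha)/2$, $P=\lfloor n^{1-c}\rfloor$, $b=\lceil n^{c/3}\rceil$, and the largest $d$ with $\gamma^{2d-1}>2\epsilon$. ∎

## 5 Conclusion

With exact best responses and at fixed accuracy, a polylogarithmic population retains the guarantees of DO, of ODO and of the Hazan–Koren algorithm, up to logarithmic factors. With any fixed relative error in the oracle, a population of size $n^{1-c}$ rules out a bound polynomial in $n$ and $1/\epsilon$. Our results are theoretical, and the constants are not tuned for practice. We leave open whether Theorem 3 can attain time $\tilde O(\sqrt n/\epsilon^2)$, and what forgetting costs when the oracle has additive error $\mathrm{poly}(\epsilon)$.

# Supplementary Material

## A Forgetful Single Oracle

We prove a slightly stronger statement, which Appendix B.2 needs. We let member $0$ play any mixed strategy $\xi_t$ chosen before round $t$, in place of $a_0$; its storage is counted separately. We also let the oracle return any $a$ with $A(a,y_t)\le\min_{a'}A(a',y_t)+\rho$.

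Let $k(\theta)$ be the number of distinct rows among the records with $h_i>\theta$. We show that, with probability at least $1-\delta$, the population bound holds and
$$\max_aR_T(a)\le\theta+50\,\eta T+6\rho\,(k(\theta)+1)\qquad\text{for all }\theta\ge0.\tag{1}$$
Theorem 1 is the case $\theta=0$.

From now on, $N$ is the final number of records. For the analysis, we continue the *Forget* step after the game ends, using dummy records $N+1,N+2,\dots$. "Step $g$" means the *Forget* step of record $g$.

### A.1 The Sketch

Let $e_t=\max_a|A(a,y_t)-A(a,y_{t-1})-A(a,c_t)|$ and $E(u,t)=e_{u+1}+\dots+e_t$. For all $a$ and all $u\le t$,
$$\big|(\hat R_t(a)-\hat R_u(a))-(R_t(a)-R_u(a))\big|\le E(u,t).\tag{2}$$

**Lemma 1.** *The sketch holds at most $2s(J+1)$ columns. With probability at least $1-\delta/4$, we have $E(0,T)\le\eta T$.*

*Proof.* Buffer $j$ is compacted at most $T/(2^{j+1}s)$ times, so only buffers $j<J$ are ever compacted. This gives the size bound. There are at most $T$ compactions in all.

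Given the past, compacting buffer $j$ changes $A(a,y)$ by a sum of $s$ independent symmetric terms, each of size at most $2^j$. The change exceeds $2^j\sqrt{2sL}$ in absolute value with probability at most $2e^{-L}$. Over all rows and compactions, the failure probability is at most $2nTe^{-L}\le\delta/4$. Outside this event,
$$E(0,T)\le\sum_{j<J}\frac{T}{2^{j+1}s}\,2^j\sqrt{2sL}=JT\sqrt{\frac{L}{2s}}\le\eta T.\qquad∎$$

### A.2 The Pool

**Lemma 2.** *If record $i$ is in the pool when rounds $t_i+1,\dots,t$ are played, then*
$$R_t(a_i)-R_{t_i}(a_i)-\eta(t-t_i)\le\rho/4.\tag{3}$$
*Likewise, $\sum_{u\le t}(A(\pi_u,c_u)-A(\xi_u,c_u))\le\eta t+\rho/4$ for all $t$. With probability at least $1-\delta/8$, the pool always has $O(\lambda L)$ members.*

*Proof.* Let $X\in[0,1]$ be the loss in round $t$ of a member drawn in proportion to its weight. Then $\mathbb EX=A(\pi_t,c_t)$, and Hoeffding's lemma gives $\mathbb Ee^{\eta(\mathbb EX-X)}\le e^{\eta^2/8}$. So the update does not increase the total weight. Removals decrease it, and each admission adds one. Hence every weight is at most $T+1$. Taking logarithms gives both inequalities.

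After step $g\le T$, the number $Z$ of records in the pool is a sum of independent indicators, with mean $\mu\le1+\lambda(1+\ln T)$. Since $\mathbb Ee^Z\le e^{(e-1)\mu}$, we have $\Pr[Z\ge2\mu+L]\le e^{-L}$. A union bound over $g$ completes the proof. ∎

Together, Lemmas 1 and 2 bound the population by $O(L^4/\eta^2)$.

A **scale** is a number $D=2^j\lambda<T$ with integer $j\ge0$. There are at most $J$ scales. A **$D$-block** is an index set $I=\{bD+1,\dots,(b+1)D\}$ with integer $b\ge0$ and $bD<T$. Over all scales there are at most $4T/\lambda\le T$ blocks. A record in $I$ **survives** if it is still in the pool after step $g^*=\max I+2D$.

**Lemma 3.** *Fix a $D$-block $I$, a set $\mathcal T\subseteq[n]\times[T]$ and a number $x>0$. Mark each true record $i\in I$ with $(a_i,t_i)\in\mathcal T$. The probability that at least $x$ records are marked and no marked record survives is at most $e^{-\lambda x/(3D)}$.*

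*Proof.* Index $i\in I$ survives with probability $q_i=\lambda/(g^*-i)$, which lies in $(\lambda/(3D),1/2]$. For $i\le g\le g^*$, let $p_i(g)$ be the probability that $i$ does not survive, given whether it is in the pool after step $g$. Thus $p_i(i)=1-q_i$. Define
$$Z_g=\prod_{i\le g,\ i\text{ marked}}\frac{p_i(g)}{1-q_i}.$$
The mark of a record is determined when it is admitted, and its factor is then $1$. The coins of each step are independent of one another and of the whole past. Hence $Z_g$ is a nonnegative martingale with $Z_0=1$.

On the event in the lemma, $Z_{g^*}=\prod_{\text{marked}}(1-q_i)^{-1}\ge e^{\lambda x/(3D)}$. Markov's inequality gives the claim. ∎

### A.3 Few Records Are Repeated

Define the clock $\tau(t)=\eta t+E(0,t)$. Record $i$ is **fast** if
$$\tau(t_{i+d})-\tau(t_i)\le\rho d/4\qquad\text{for all }1\le d\le N-i,$$
and **slow** otherwise. It is **repeated at distance $d$** if $i+d\le N$ and $a_{i+d}=a_i$.

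Since $h_{i+d}-h_i\ge\rho d$, inequality (2) shows that a fast record repeated at distance $d$ satisfies
$$R_{t_{i+d}}(a_i)-R_{t_i}(a_i)-\eta(t_{i+d}-t_i)\ge\tfrac34\rho d.\tag{4}$$
Records of age at most $\lambda$ are never removed. So (3) and (4) force $d>\lambda$.

**Lemma 4.** *With probability at least $1-\delta/8$, the following holds for every scale $D$. Every $D$-block contains fewer than $D/(4J)$ fast records that are repeated at a distance in $(D,2D]$.*

*Proof.* We first fix a family of tests that does not depend on the play. A test at scale $D$ is specified by two rounds $u<v$ and by $r$ triples
$$(u_l,c'_l,p_l)\in[T]\times[m]\times\{0,\tfrac1T,\dots,1\}.$$
These define the function
$$\tilde R_t(a)=\frac{v-u}{r}\sum_{l:\,u_l\le t}\big(p_l-A(a,c'_l)\big).$$
The test is the set $\mathcal T$ of pairs $(a,t')$ with $u\le t'\le v$ such that
$$\tilde R_t(a)-\tilde R_{t'}(a)-\eta(t-t')\ge\rho D/2\qquad\text{for some }t\in[t',v].$$

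Each scale has at most $T^2(Tm(T+1))^r\le e^{3rL}$ tests. Apply Lemma 3 with $x=D/(4J)$ to every block and every test of its scale. The total failure probability is at most
$$Te^{3rL}e^{-\lambda/(12J)}\le Te^{-rL}\le\delta/8.$$
Assume that no failure occurs, and fix the resulting play.

Take a $D$-block $I$, and let $F$ be the set of its records described in the lemma. We may assume that $F$ is nonempty. It suffices to find a test that marks all of $F$ and marks no survivor.

Let $u=t_{\min F}$ and $v=t_{\min(N,\max I+2D)}$. The record $\min F$ is fast and repeated, so
$$0<v-u\le\frac{3\rho D}{4\eta}.$$
Draw $u_1,\dots,u_r$ independently and uniformly from $(u,v]$. Let $c'_l=c_{u_l}$, and let $p_l$ be $A(\pi_{u_l},c_{u_l})$ rounded to a multiple of $1/T$.

Rounding changes $\tilde R_t(a)$ by at most $1$. Without rounding, $\tilde R_t(a)$ has mean $R_t(a)-R_u(a)$. By Hoeffding's inequality, it deviates by more than $(v-u)\sqrt{2L/r}$ with probability at most $2e^{-L}$. Since $2nTe^{-L}<1$ and $\sqrt{2L/r}\le\eta/12$, some draw satisfies
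$$\big|\tilde R_t(a)-(R_t(a)-R_u(a))\big|\le1+\frac{\rho D}{16}\le\frac{\rho D}{8}\qquad\text{for all }a\text{ and }t\in[u,v].$$

Use the test given by this draw. On $[u,v]$, increments of $\tilde R$ and of $R$ differ by at most $\rho D/4$.

- If $i\in F$ is repeated at distance $d\in(D,2D]$, then $u\le t_i<t_{i+d}\le v$. By (4), the tested quantity at $t=t_{i+d}$ is at least $\frac34\rho D-\frac14\rho D$. So $i$ is marked.
- A survivor $i$ with $t_i\ge u$ stays in the pool through round $v$. By (3), its tested quantity is always at most $\rho/4+\rho D/4<\rho D/2$. So $i$ is not marked.
- A record with $t_i<u$ is never marked. ∎

### A.4 Proof of Theorem 1

Assume the events of Lemmas 1, 2 and 4. Then $\tau(T)\le2\eta T$.

*Slow records.* Take the first slow record $i$ and a distance $d$ that witnesses its slowness, and cover $i,\dots,i+d-1$. Continue from the first slow record not yet covered. The intervals $(t_i,t_{i+d}]$ chosen in this way are disjoint, and the clock advances by more than $\rho d/4$ on each. So there are at most $4\tau(T)/\rho\le8\eta T/\rho$ slow records.

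*Records above $\theta$.* These are the last $N'$ records, for some $N'$. Those that are never repeated have distinct rows, so there are at most $k(\theta)$ of them.

A fast repeated record has a distance in $(D,2D]$ for some scale $D$. For one of the last $N'$ records this requires $N'>D$, and places the record in an interval of fewer than $N'-D$ indices. That interval meets at most $N'/D+1\le2N'/D$ blocks. By Lemma 4, each scale contributes at most $N'/(2J)$ such records. Therefore
$$N'\le k(\theta)+\frac{8\eta T}{\rho}+\frac{N'}2,\qquad\text{so}\qquad N'\le2k(\theta)+\frac{16\eta T}{\rho}.\tag{5}$$

*Regret.* Let $M_t=\max_a\hat R_t(a)$, so that $M_t\le M_{t-1}+1+e_t$. At time $0$, and at the end of every round divisible by $\rho$, $M_t$ exceeds the latest record value by at most $2\rho$. Hence
$$h_i\le M_{t_i}\le h_{i-1}+3\rho+E(t_i-\rho,t_i),\qquad M_T\le h_N+3\rho+E(\rho\lfloor T/\rho\rfloor,T).$$
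The intervals in these error terms are disjoint, and $h_{N-N'}\le\theta$. Summing over the last $N'$ records and using (2) gives
$$\max_aR_T(a)\le\theta+3\rho(N'+1)+2\eta T.$$
Together with (5), this proves (1). ∎

## B Forgetful Double Oracle

### B.1 Proof of Theorem 2

Consider one run, with confidence parameter $\delta'$. Let $\pi_t,\nu_t$ be the players' mixtures, and let $\hat a_t,c_t$ be the draws from them. The terms $A(\hat a_t,\nu_t)-A(\pi_t,c_t)$ are martingale differences in $[-1,1]$. With probability at least $1-\delta'$, their sum is at most $\sqrt{2T\ln(1/\delta')}$.

The quantity $\max_c\sum_tA(\hat a_t,c)-\min_a\sum_tA(a,c_t)$ equals this sum plus the players' regrets $R^{(1)}$ and $R^{(2)}$. On the event of Lemma 1, replacing a history by its sketch costs at most $\eta T$. Thus
$$T\cdot\mathrm{Gap}(x_T/T,y_T/T)\le R^{(1)}+R^{(2)}+2\eta T+\sqrt{2T\ln(1/\delta')}.\tag{6}$$

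With $\delta'=\delta/(3T)$, the failure probabilities of all runs sum to at most $\delta$. Assume that no failure occurs. Since $\eta=\epsilon/204$, Theorem 1 and (6) show that a run which does not stop has
$$\epsilon T/2<6\rho(k+2)+\sqrt{2T\ln(3T/\delta)}.$$
So either $T<24\rho(k+2)/\epsilon$ or $T<32\ln(3T/\delta)/\epsilon^2$. Put $\kappa=k+\ln(1/\delta)$. As $\rho=\Theta(\ln(T+1)/\epsilon)$, both cases give $T/\rho=O(\kappa/\epsilon)$.

Since $k\le n+m$, the algorithm stops, and $\log T=O(\log(nm/(\epsilon\delta)))$ in every run. This gives the population bound. The last run is twice as long as its predecessor, so it also has $T/\rho=O(\kappa/\epsilon)$.

The run with $T=2^j$ makes at most $2T/\rho+2$ calls, where $T/\rho=\Theta(\epsilon2^j/j)$. The sum of the terms $T/\rho$ is within a constant factor of the last one, and there are $O(\log(\kappa/\epsilon))$ runs. The total is $O(\kappa/\epsilon)$ calls. ∎

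### B.2 Proof of Theorem 3

We choose the play $\xi_t$ of member $0$ so that few rows can have large regret. Let $\eta$ be a small constant multiple of $\epsilon$. Set
$$\Lambda'=\ln\frac{n}{\eta\delta},\qquad K=\lceil\sqrt n\rceil,\qquad B=\lceil\Lambda'/\eta^2\rceil,\qquad W=BK,\qquad T=BW.$$
Split the horizon into $B$ phases of length $W\le\eta T$. Here $\rho=O(\Lambda'/\eta)=O(\eta B)$. All implied constants below are absolute.

*Phase summaries.* For each phase $b$, keep a separate sketch of that phase, and let $\bar y_b$ be its normalisation. Apply Lemma 1 with horizon $W$ and confidence parameter $\delta/B$. Each sketch has $S=\mathrm{poly}(\Lambda'/\eta)$ slots. With probability at least $1-\delta$, every $A(a,\bar y_b)$ is within $\eta$ of the average loss of $a$ in phase $b$.

Let $\ell_b(a)=\sum_{b'\le b}A(a,\bar y_{b'})$. For $0\le b\le B$, let $\mathrm{Top}_b$ consist of the $K$ rows with smallest $\ell_b$, with ties broken by index. This set is determined by the contents of $BS$ slots. It therefore belongs to a fixed family of at most $(n+1)^{BS}$ sets.

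*An implicit list of candidates.* Find a prime $p\in[n,2n]$ by random trials, and regard the rows as elements of $\mathbb Z_p$. For uniform $u,v\in\mathbb Z_p$, the points $u+vi$ with $0\le i<\lceil2p/K\rceil$ are uniform and pairwise independent. By Chebyshev's inequality, they miss a fixed set of size $K$ with probability at most $1/2$.

Let $\mathcal H$ be the concatenation of $g=\lceil BS\log_2(n+1)+\log_2(1/\delta)\rceil$ independent such lists, with non-rows replaced by a fixed row. With probability at least $1-\delta$, it meets every set in the family. It has length $O(g\sqrt n)$, so $\ln|\mathcal H|=O(\Lambda')$. Only its $2g$ seeds are stored.

*Member $0$.* Let $p_b$ be the distribution on $\mathcal H$ proportional to $e^{-\eta\ell_{b-1}(a)}$. At the start of phase $b$, draw $O(\Lambda'/\eta^2)$ independent samples from $p_b$. This takes one pass over $\mathcal H$: recompute each weight from the summaries, and use weighted reservoir sampling. Throughout the phase, $\xi_t$ is uniform on these samples. By Hoeffding's inequality, with probability at least $1-\delta$, it is within $\eta$ of $p_b$ against every column, in every phase.

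*Regret.* The MWU bound for the losses $A(\cdot,\bar y_b)$ gives, for every $b$,
$$\sum_{b'\le b}A(p_{b'},\bar y_{b'})\le\min_{a\in\mathcal H}\ell_b(a)+O(\eta B).$$
As $\mathcal H$ meets $\mathrm{Top}_b$, this minimum is at most $\ell_b(a)$ for each $a\notin\mathrm{Top}_b$. Multiply by $W$, and apply the two approximations above together with Lemma 2 for member $0$. This yields
$$R_{bW}(a)\le O(\eta T)+\rho\qquad\text{for all }a\notin\mathrm{Top}_b.$$

Regret grows by at most $W\le\eta T$ during a phase, and $|\hat R_t-R_t|\le\eta T$. So for some $\theta=O(\eta T)+\rho$, the row of every record above $\theta$ lies in $\bigcup_b\mathrm{Top}_b$. Thus $k(\theta)\le(B+1)K$, and (1) bounds the regret by
$$O(\eta T+\rho BK)=O(\eta T).$$

In self-play, (6) then bounds the gap by $O(\eta)$. Each of the $T=B^2K$ rounds takes time $\mathrm{poly}(\Lambda'/\eta)$, and there are $B$ passes over $\mathcal H$. Everything stored has size $\mathrm{poly}(\Lambda'/\eta)$. Choosing $\eta/\epsilon$ small enough and dividing $\delta$ by a constant completes the proof. ∎

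## C Approximate Best Responses

### C.1 Proof of Theorem 4

For a pure pair $v=(a,c)$ and a mixed pair $z=(\pi,y)$, write $M(v,z)=A(\pi,c)-A(a,y)$. This is linear in $z$, and $\mathrm{Gap}(z)=\max_vM(v,z)$. In this section, set
$$J=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad\zeta=\frac{\alpha\epsilon}{8J},\quad r=\lceil8\ln(5nm)\rceil,\quad d=\Big\lceil\frac{16r}\alpha\Big\rceil,\quad\beta=\frac r{8d},$$
$$\delta'=\delta\,2^{-dJ-2},\quad s=\Big\lceil\frac2{\zeta^2}\ln\frac{2(n+m)}{\delta'}\Big\rceil,\quad s'=\Big\lceil\frac{s\ln(nm)+\ln(1/\delta')}\beta\Big\rceil.$$

To **sparsify** $z$, replace each component by the empirical distribution of $s$ draws from it. Except with probability $\delta'$, this changes every $M(v,z)$ by at most $\zeta$. There are at most $(nm)^s$ possible results, which we call *sparse*.

We define procedures $\mathrm{Solve}_j(F)$ for $0\le j\le J$, where $F$ is a nonempty set of stored pure pairs. Each is to return a sparse $z$ with
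$$\mathrm{Gap}(z)\le2^{-j}\qquad\text{and}\qquad M(v,z)\le(j+1)\zeta\ \text{ for all }v\in F.\tag{7}$$
The algorithm runs $\mathrm{Solve}_J$ on the starting pair. The procedure $\mathrm{Solve}_0(F)$ sparsifies an equilibrium of the sub-game spanned by $F$, and so satisfies (7).

The procedure $\mathrm{Solve}_{j+1}(F)$ visits the leaves of a complete binary tree of depth $d$ from left to right.

1. On entering an internal node $w$, draw $s'$ independent uniform leaves of its left subtree. Let $F_w$ collect the oracle's answers at these leaves.
2. On passing to the right subtree of $w$, compute $z_w=\mathrm{Solve}_j(F\cup F_w)$. Discard $F_w$ and $z_w$ on leaving $w$.
3. At a leaf $x$, let $z_x$ be the average of $z_w$ over the ancestors $w$ at which the path to $x$ turns right. At the leftmost leaf, use $\mathrm{Solve}_j(F)$ instead. Let $v_x$ be the oracle's answer to $z_x$.
4. If $M(v_x,z_x)\le\alpha2^{-j}/4$, sparsify $z_x$ and return the result.

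*Resources.* There are at most $2^{dJ+1}$ invocations and at most $2^{dJ+1}$ oracle calls. The population is $O(Jd(s+s'))$. These are the claimed bounds.

*Good events.* Call $v$ **high** at $w$ if $M(v,z_w)>\alpha2^{-j}/8$. For $j<J$ we have $(j+1)\zeta\le\alpha2^{-j}/8$. So by (7), no member of $F_w$ is high at $w$.

The leaves drawn at $w$ affect no query until the left subtree is finished. They are therefore independent of the answers in that subtree. Fix a sparse $z$ such that more than a $\beta$ fraction of those answers have $M(v_x,z)>\alpha2^{-j}/8$. The draw misses all of them with probability at most $e^{-\beta s'}$. By a union bound over sparse $z$, except with probability $\delta'$,
$$v_x\text{ is high at }w\text{ for at most a }\beta\text{ fraction of the leaves }x\text{ in the left subtree of }w.\tag{8}$$
Over the whole execution, the sparsifications and draws fail with total probability at most $2^{dJ+2}\delta'=\delta$. Assume that none fails. We prove (7) by induction on $j$.

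*Correctness.* If step 4 returns, then $\mathrm{Gap}(z_x)\le2^{-j}/4$. The output has gap at most $2^{-j}/4+\zeta\le2^{-j-1}$. The second part of (7) is preserved by averaging, and loses $\zeta$ in the sparsification. It remains to show that some leaf returns.

Suppose that none does, and fix all $z_w$ and $v_x$. Each $M(v_x,z_w)$ is at most $2^{-j}$, and their average over the right turns of $x$ exceeds $\alpha2^{-j}/4$. So $v_x$ is high at more than an $\alpha/8$ fraction of these turns.

Now choose $x$ uniformly. With probability at least $1/2$, it has at least $d/2$ right turns, and then $v_x$ is high at $r$ or more of its ancestors. By (8), the expected number of left turns at which $v_x$ is high is at most $\beta d/2=r/16$. By Markov's inequality, this number exceeds $r/4$ with probability at most $1/4$. So with probability at least $1/4$, the path meets at least $r$ nodes where $v_x$ is high and turns left at no more than $r/4$ of them.

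For a fixed pair $v$, however, the turns at the first $r$ nodes where $v$ is high are fair coin tosses. The corresponding event for $v$ thus has probability at most $e^{-r/8}$. Summing over $v$ gives $1/4\le nm\,e^{-r/8}\le1/5$, a contradiction. ∎

### C.2 Proof of Theorem 5

**Ladders.** A *ladder* is a linearly ordered set of nodes, with a bottom and a top. Each level $1,\dots,d-1$ has $q=256bP$ ladders of $4b+1$ nodes. Level $d$ has one ladder, the *root*, with $2bP+1$ nodes.

Every non-top node of level $j\ge2$ *points to* one ladder of level $j-1$. The non-top nodes of the root point to distinct ladders. For $2\le j<d$, we choose the pointers so that
$$\text{any }P\text{ ladders of level }j\text{ point to at least }2bP\text{ distinct ladders.}\tag{9}$$

Independent uniform pointers achieve this with positive probability. A set of $P$ ladders has $4bP$ pointers, and each repeats an earlier target with conditional probability at most $1/64$. So the set violates (9) with probability at most $2^{4bP}64^{-2bP}=2^{-8bP}$. There are at most $(256eb)^P<2^{8bP}$ such sets.

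**The game.** Each node names one row and one column. For a node or ladder of level $j$, put $\sigma=\gamma^{j-1}$. Write $u\succeq v$ if $u$ and $v$ are on the same ladder and $u$ is at least as high. With $\omega=\gamma^{2d-1}$, define
$$G(u,v)=\omega\,\mathbf 1[v\in\text{root}]+\sigma(u)\sigma(v)\Big(\mathbf 1[u\text{ points to the ladder of }v]-\mathbf 1[u\succeq v]\Big).$$
Add one column of zeros, and let $A=(1+G)/2$. The entries of $A$ lie in $[0,1]$, and each player has at most $1152\,db^2P$ strategies.

Let $u^*$ be the top of the root. Its row of $G$ is nonpositive, so it forms a pure equilibrium with the zero column. The starting pair is any bottom row together with the zero column.

**The oracle.** Given $(\pi,y)$, let $Q$ be the set of nodes in the two supports. A node is *available* if one of the following holds:

- it belongs to $Q$ or is a bottom;
- it lies directly above some $u\in Q$, where $u$ has level $1$ or points to a ladder whose top is in $Q$.

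The zero column is always available. We show that available strategies suffice for a $(1-2\gamma)$-oracle.

*Columns.* For a non-root ladder $\ell$, let $f(\ell)=\sum\sigma(u)\pi(u)$, summed over the nodes $u$ that point to $\ell$. Let $f(\text{root})=\omega/\sigma(\text{root})$. For $v\in\ell$,
$$G(\pi,v)=\sigma(\ell)\Big(f(\ell)-\sum_{u\succeq v}\sigma(u)\pi(u)\Big).$$
We claim that if the top of $\ell$ is not in $Q$, then some available column earns at least $(1-\gamma)\sigma(\ell)f(\ell)$. We use induction on the level.

If $\ell$ does not meet $Q$, its bottom earns $\sigma(\ell)f(\ell)$. Otherwise, let $u$ be its highest node in $Q$. If the node above $u$ is available, that node earns $\sigma(\ell)f(\ell)$. If it is not, then $u$ points to a ladder $\ell'$ whose top is not in $Q$, and there are two cases.

- If $\sigma(u)\pi(u)\le\gamma f(\ell)$, then column $u$ earns enough.
- Otherwise $\sigma(\ell')f(\ell')\ge\sigma(\ell')\gamma f(\ell)=\sigma(\ell)f(\ell)$, and the induction hypothesis applies to $\ell'$.

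The best payoff $U=\max_vG(\pi,v)$ is nonnegative, and is attained by the zero column or by a top. Either that column is available or the claim applies. So an available column earns at least $(1-\gamma)U$.

*Rows.* Let $y(\ell)$ be the mass of $y$ on $\ell$, and put $g(\ell)=\sigma(\ell)y(\ell)$. Call $\omega y(\text{root})-G(u,y)$ the *saving* of row $u$. The largest saving is $V=\max_\ell\sigma(\ell)g(\ell)$, attained by a top. The root's term shows that $\omega y(\text{root})\le\gamma V$.

Given $\ell$, let $u$ be its highest node in $Q$, or its bottom if there is none. If $u$ points nowhere, it saves $\sigma(\ell)g(\ell)$. If it points to $\ell'$, it saves $\sigma(\ell)(g(\ell)-g(\ell'))$. This is at least $(1-\gamma)\sigma(\ell)g(\ell)$ unless $\sigma(\ell')g(\ell')>\sigma(\ell)g(\ell)$, which is impossible when $\ell$ attains $V$. So some row that is in $Q$ or is a bottom saves at least $(1-\gamma)V$.

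The oracle returns this row $u$ and the column $v$ found above. Since $2\,\mathrm{Gap}(\pi,y)=U+V-\omega y(\text{root})$,
$$G(\pi,v)-G(u,y)\ge(1-\gamma)(U+V)-\gamma V\ge(1-2\gamma)\cdot2\,\mathrm{Gap}(\pi,y).$$
It is therefore a $(1-2\gamma)$-oracle for $A$.

If $\pi(u^*)=0$, then column $u^*$ earns $\omega$, so $\mathrm{Gap}(\pi,y)\ge\omega/2$. The algorithm must therefore obtain the node $u^*$.

**Counting calls.** Let $Q_t$ be the set of nodes held, as a row or a column, at call $t$. Then $|Q_t|\le P$. Apart from bottoms, $Q_{t+1}\setminus Q_t$ contains at most one node, and that node is available with respect to $Q_t$. Say that an interval $[t,t']$ *sees* the nodes in $Q_t\cup\dots\cup Q_{t'}$.

Suppose that an interval sees the top of a ladder $\ell$ of level at least $2$, and that no node of $\ell$ is held at its start. For each non-top $u\in\ell$, consider the first time in the interval that a node above $u$ is held. That node lies directly above $u$, and it was obtained at a call in the interval at which the top pointed to by $u$ was held. So the interval sees the top of every ladder to which $\ell$ points.

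We claim that an interval $[t,t']$ which sees $2bP$ tops of level $j\le d-1$ has $t'-t\ge b^j$. The number of such tops seen is at most $P$ initially, and grows by at most one per call. Cut the interval where this number first reaches $2P,4P,\dots,2bP$. This gives $b$ subintervals of positive length that share only endpoints, each of which sees at least $2P$ tops of level $j$. For $j=1$, the claim follows.

For $j\ge2$, consider one subinterval. At least $P$ of its $2P$ ladders have no node held at its start. By the argument above and (9), it sees $2bP$ tops of level $j-1$. By induction its length is at least $b^{j-1}$, and the claim follows.

Finally, the root must be climbed from its bottom. By the same argument, the calls up to the one that first returns $u^*$ see $2bP$ tops of level $d-1$. There are therefore at least $b^{d-1}$ of them. ∎
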